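\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sig}{\Sigma_2^p}

\title{A Complexity Trichotomy for Sizewise Least Cores\\
of Overlapping Approval Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The sizewise least core of an approval election consists of the size-$k$
committees that keep the support of every deviation as far as possible below
its Hare quota.  Its margin $-\Gamma(P)$ is known to lie between
$1/(k(k+1))$ and $1/k$.  Fang computes it in polynomial time when the ballots
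in each connected component form one chain under inclusion.  We determine the
complexity when each of arbitrarily many components may contain up to $w$
chains.  Deciding whether a given margin is attainable is NP-complete for
$w=2$ and $\Sig$-complete for every $w\ge3$.  It is also $\Sig$-complete on
candidate-interval profiles.  In each case, for every fixed $0<\eps<1/2$, it
is just as hard to distinguish
\[
 -\Gamma(P)\ge k^{-1-\eps}\qquad\text{from}\qquad
 -\Gamma(P)\le k^{-2+\eps},
\]
even with equally weighted voters.  Unless $\mathrm P=\mathrm{NP}$, the
approximation factor $k+1$ given by a Droop-core committee therefore cannot be
improved to $k^{1-\eps}$.  Testing a given committee for core stability takes
polynomial time for $w=2$, and is coNP-complete for $w\ge3$ and for candidate
intervals.  Finally, we compute the least core in polynomial time when the
ballots are root paths in a forest, or when each component has a bounded
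number of distinct ballots.
\end{abstract}

\section{Introduction}
A committee is core-stable when no group of voters can spend its proportional
share of the seats on candidates that all its members strictly prefer.  Such a
committee is now known to exist in every approval election, and one can be
found in polynomial time~\cite{bgp}.  This leaves the quantitative question of
which committee is most stable, and by how much.  The sizewise least
core~\cite{berker} makes the question precise.  Fang~\cite{fang} answers it
for candidate-disjoint chains of ballots, and lists general forks,
candidate-interval profiles, and eight voter types as unsolved.  We classify
the computational problem in all three cases, and for every number of
overlapping chains per component.

Picture a few ranked lists of candidates, with each voter approving an initial
segment of one list.  If the lists are disjoint, a committee and a deviation
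only have to decide how many seats each list receives.  If two lists share
candidates, a deviation may be unable to please two voters at once.  All
obstructions turn out to involve at most two voters, so the best deviation is
still easy to find, but the best committee is not.  With three lists both
choices are hard, and their difficulty compounds.  Table~\ref{tab:main} gives
the classification.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Profiles & Is $W$ core-stable? & Is a given margin attainable?\\
\midrule
One chain per component & P & P~\cite{fang}\\
At most two chains per component & P & NP-complete\\
At most $w$ chains per component, $w\ge3$ & coNP-complete & $\Sig$-complete\\
Candidate-interval & coNP-complete & $\Sig$-complete\\
\bottomrule
\end{tabular}
\caption{The classification in Theorem~\ref{thm:main}.}\label{tab:main}
\end{table}

The proof proceeds in three stages.  A common-transversal criterion first
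reduces the evaluation of a committee on two chains to minimum cuts.  A budget
construction then turns a two-player game into an election, and widens the
difference between winning and losing to almost the whole range of possible
margins.  Three such games give the lower bounds: one on prefixes and
suffixes, one on intervals, and one on three chains.  It follows that, unless
$\mathrm P=\mathrm{NP}$, the exponent in the known approximation factor $k+1$
is optimal already for two chains per component.  A separate recursion solves
forks of arbitrary depth and any fixed number of voter types per component.

Throughout, $k$ is part of the input.  Chains are counted within a connected
component and the number of components is unrestricted, as in~\cite{fang}.
Each hard profile consists of one structured part and many singleton
components.  Our algorithms accept rational weights written in binary, while
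our lower bounds need only an explicit list of equally weighted voters.

\section{Model and ballot width}
We use the notation of~\cite{fang}.  A profile $P$ has a set $C$ of $m$
candidates, a committee size $1\le k\le m$, and a finite set $N$ of voter
types.  Type $i$ has a ballot $A_i\subseteq C$ and a rational weight
$p_i\ge0$, and the weights sum to one.  For $W,T\subseteq C$, say that $T$
\emph{wins} a set $A$ against $W$ if $|T\cap A|>|W\cap A|$.  Let $R_W(T)$ be
the set of types whose ballots $T$ wins, and put
\[
 g_p(W)=\max_{1\le|T|\le k}\Bigl(p(R_W(T))-\frac{|T|}{k}\Bigr),\qquad
 \Gamma(P)=\min_{|W|=k}g_p(W).
\]
A size-$k$ committee $W$ is core-stable if $g_p(W)<0$.  Its \emph{margin} is
$-g_p(W)$.  It is often convenient to measure support in seats, by giving type
$i$ the \emph{budget} $b_i=kp_i$.

Any singleton deviation shows that no margin exceeds $1/k$.  In the other
direction, Becker, Greger, and Peters~\cite[Section~8]{bgp} give a
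polynomial-time algorithm that, for a list of equally weighted voters, finds a
committee in the Droop core.  This means that $p(R_W(T))\le|T|/(k+1)$ for all
$T$.  For such a committee,
\begin{equation}\label{eq:range}
 \frac1{k(k+1)}\le-g_p(W)\le-\Gamma(P)\le\frac1k.
\end{equation}

The incidence graph joins each type to the candidates it approves.  The
\emph{width} of a connected component is the least number of inclusion chains
covering its ballots.  By Dilworth's theorem, this is also the largest number
of pairwise incomparable ballots, and an optimal cover can be found by
bipartite matching.  The width of $P$ is the largest width of a component.
Profiles of width at most one are exactly the candidate-disjoint chain
profiles.  A profile is \emph{candidate-interval} if some order of $C$ makes
every ballot an interval.  It is \emph{voter-interval} if some order of $N$
makes every set $N_c=\{i:c\in A_i\}$ an interval~\cite{el}.

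The problem \textsc{Stability} asks whether $g_p(W)<0$, given $P$ and $W$.
The problem \textsc{Margin} asks whether $\Gamma(P)\le\gamma$, given $P$ and a
rational $\gamma$.  By their definitions, they lie in coNP and $\Sig$,
respectively.

\section{Exact evaluation for two chains}
We use the theorem of Ford and Fulkerson~\cite{ff} on common transversals.
Two families $(X_1,\ldots,X_t)$ and $(Y_1,\ldots,Y_t)$ of finite sets have a
common set of distinct representatives if and only if
\begin{equation}\label{eq:ff}
 \Bigl|\bigcup_{a\in I}X_a\cap\bigcup_{a'\in J}Y_{a'}\Bigr|
 \ge|I|+|J|-t\qquad\text{for all }I,J\subseteq[t].
\end{equation}

\begin{lemma}[Pairwise feasibility]\label{lem:pair}
Let $S_1,S_2$ be sets of types whose ballots each form a chain.  Let the
demands $d_i$ be positive integers, and let $1\le t\le|C|$.  Some size-$t$ set
$T$ has $|T\cap A_i|\ge d_i$ for all $i\in S_1\cup S_2$ if and only if
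\begin{align}
 d_i&\le\min\{t,|A_i|\}&&(i\in S_1\cup S_2),\label{eq:single}\\
 d_i+d_j&\le t+|A_i\cap A_j|&&(i\in S_1,\ j\in S_2).\label{eq:pair}
\end{align}
\end{lemma}
\begin{proof}
Necessity follows from inclusion--exclusion.  For sufficiency, let $X_a$ be
the smallest ballot $A_i$ with $i\in S_1$ and $d_i\ge a$, or $C$ if there is
none.  Define $Y_a$ in the same way from $S_2$.  Both families increase with
$a$.  Condition \eqref{eq:ff} is trivial when $I$ or $J$ is empty, and
otherwise follows from
\[
 |X_a\cap Y_{a'}|\ge a+a'-t
\]
with $a=\max I$ and $a'=\max J$.  This inequality holds by \eqref{eq:pair} if
both sets come from ballots, by \eqref{eq:single} if exactly one does, and by
$t\le|C|$ if neither does.  Let $T$ be a common transversal.  For $i\in S_1$,
the sets $X_1,\ldots,X_{d_i}$ lie in $A_i$, so $|T\cap A_i|\ge d_i$.  The same
applies to $S_2$.
\end{proof}

\begin{theorem}[Evaluation by minimum cuts]\label{thm:eval}
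On profiles of width at most two, $g_p(W)$ is computable in polynomial time.
\end{theorem}
\begin{proof}
For a component with candidate set $C_j$, let $\phi_j(t)$ be the largest
support of a size-$t$ subset of $C_j$, so $\phi_j(0)=0$.  Fix
$1\le t\le|C_j|$, split the types of the component into two chains, and put
$d_i=|W\cap A_i|+1$.  Discard the types violating \eqref{eq:single}.  Join two
remaining types from different chains if they violate \eqref{eq:pair}.  By
Lemma~\ref{lem:pair}, $\phi_j(t)$ is the maximum weight of an independent set
in this bipartite graph, which one minimum cut computes.

Support and size are additive over components.  Hence $g_p(W)$ is the maximum
of $\sum_j(\phi_j(t_j)-t_j/k)$ subject to $1\le\sum_jt_j\le k$.  Dynamic
programming over the total size computes this maximum.
\end{proof}

\begin{example}[Two chains and three]
Give the ballots $\{a,b\}$ and $\{a,c\}$ demand two.  They conflict at $t=2$,
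since $2+2>2+1$, and are compatible at $t=3$.  With a third chain, pairs no
longer suffice.  If $\{a\}$, $\{b\}$, and $\{c\}$ have demand one, then two
seats can satisfy any two of them but not all three.
\end{example}

\section{Test systems and gap amplification}
All our lower bounds pass through one game.  A \emph{test system} on a finite
set $C_0$ consists of:
\begin{itemize}
\item one or more nonempty subsets called \emph{locks}, with union $F$, and an
 integer $s$ with $|F|\le s\le|C_0|$;
\item nonempty subsets $H_1,\ldots,H_L$ called \emph{leaders}, each containing
 $C_0\setminus F$, with $|H_{\ell+1}|=|H_\ell|-1$;
\item a list of subsets called \emph{tests}, with nonnegative integer weights;
\item positive integer thresholds $\Theta_1,\ldots,\Theta_L$.
\end{itemize}
All numbers are written in unary.  A set $W$ is \emph{legal} if
$F\subseteq W\subseteq C_0$ and $|W|=s$.  Put
\[
 t_\ell=s-|C_0\setminus H_\ell|+1,
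\]
so that $t_\ell=|W\cap H_\ell|+1$ for every legal $W$.  A set
$T\subseteq C_0$ \emph{defeats} a legal $W$ \emph{at level $\ell$} if
$|T|=t_\ell$, it wins $H_\ell,\ldots,H_L$, and it wins tests of total weight
at least $\Theta_\ell$.  The system is \emph{solvable} if some legal set is
not defeated at any level.

Create one voter type for each lock, leader, and test.  Let $Q$ be one plus
the total test weight plus the largest threshold.  A test of weight $a$
receives budget $a/Q$, and a lock receives its cardinality.  The leaders
receive
\[
 b(H_L)=t_L-\frac{\Theta_L}Q,\qquad
 b(H_\ell)=1-\frac{\Theta_\ell-\Theta_{\ell+1}}Q\quad(\ell<L).
\]
The tests together have budget less than one, and less than that of any single
leader.  Since $t_\ell=t_{\ell+1}+1$,
\begin{equation}\label{eq:leaders}
 b(H_\ell)+\cdots+b(H_L)=t_\ell-\Theta_\ell/Q.
\end{equation}
Finally, raise the budget of one lock by the least amount that makes the total
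budget an integer $s+\Delta$ with $\Delta\ge1$.  Every budget is a multiple of
$1/Q$.

\begin{lemma}[Exact budget encoding]\label{lem:budget}
A size-$s$ set $W\subseteq C_0$ satisfies $b(R_W(T))<|T|$ for all nonempty
$T\subseteq C_0$ if and only if it is legal and undefeated.
\end{lemma}
\begin{proof}
If $W$ does not contain some lock, that lock is a set $T$ with
$b(R_W(T))\ge|T|$.  Now let $W$ be legal, so that no lock can be won.  By
\eqref{eq:leaders}, a defeating set has $b(R_W(T))\ge|T|$.

Conversely, suppose $b(R_W(T))\ge|T|\ge1$.  The tests alone cannot supply this
budget, so $T$ wins a leader.  Let $H_\ell$ be the first one it wins.  Then
$|T|\ge t_\ell$, while $b(R_W(T))<t_\ell+1$ by \eqref{eq:leaders}.  Thus
$|T|=t_\ell$.  The tests cannot compensate for a missing leader, so $T$ wins
all of $H_\ell,\ldots,H_L$.  The remaining budget $\Theta_\ell/Q$ must come
from tests.  Hence $T$ defeats $W$.
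\end{proof}

The types now hold $\Delta$ more units of budget than there are seats.  We
absorb this surplus with singleton voters, each slightly below one quota.

\begin{theorem}[Gap amplification]\label{thm:gap}
Fix $0<\eps<1/2$.  From a test system one can construct in polynomial time a
profile $P$ of equally weighted voters, with $k\ge2$, and a rational $\gamma$
such that
\begin{equation}\label{eq:gap}
 \boxed{\begin{aligned}
 \text{solvable}&\ \Longrightarrow\ \Gamma(P)\le\gamma\le-k^{-1-\eps},\\
 \text{not solvable}&\ \Longrightarrow\ \Gamma(P)\ge-k^{-2+\eps}.
 \end{aligned}}
\end{equation}
Its ballots are locks, leaders, tests, and singletons from a set $Z$ of new
candidates.  If $s=|F|$, then $F\cup Z$ is core-stable exactly when the system
is solvable.
\end{theorem}
\begin{proof}
Let $Z$ consist of $K=s+(Q+2\Delta)^{\lceil1/\eps\rceil}$ new candidates.  For
each $z\in Z$, add a type with ballot $\{z\}$ and budget $1-\Delta/K$.  Put
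$k=s+K$ and $\gamma=-1/(kQ)$.  The budgets sum to $k$, so $p_i=b_i/k$ is
normalized.  They are multiples of $1/(QK)$, so $kQK$ equally weighted voters
realize the profile.  Note that $k^\eps\ge Q+2\Delta$ and $K\ge k/2$.

Suppose $W$ is legal and undefeated, and consider the committee $W\cup Z$.  No
new type supports a deviation.  A deviation inside $Z$ scores at most $-1/k$.
For any other deviation $T$, put $T_0=T\cap C_0$.  By Lemma~\ref{lem:budget},
$b(R_W(T_0))-|T_0|$ is a negative multiple of $1/Q$.  Therefore
$g_p(W\cup Z)\le\gamma\le-k^{-1-\eps}$.

Suppose the system is not solvable.  A committee containing $Z$ has exactly
$s$ members in $C_0$.  Lemma~\ref{lem:budget} gives a nonempty $T$ whose
supporters have budget at least $|T|$.  In particular $|T|\le k$, so this
committee is not core-stable.  Against a committee omitting some $z\in Z$, the
deviation $\{z\}$ scores
\[
 -\frac{\Delta}{kK}\ge-\frac{2\Delta}{k^2}\ge-k^{-2+\eps}.
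\]
This proves \eqref{eq:gap}.  The last assertion follows because $F$ is the
only legal set when $s=|F|$.
\end{proof}

The next two sections order $C_0$ linearly.  A \emph{cut} is a position
between consecutive candidates or at an end, and $\omega$ is the right end.
Given $W$ and $T$, the \emph{height} $y(x)$ of a cut $x$ is the number of
members of $T$ to its left minus the number of members of $W$ to its left.
Writing $(x,x']$ for the candidates between cuts $x<x'$, we have
\begin{equation}\label{eq:height}
 T\text{ wins }(x,x']\iff y(x)<y(x').
\end{equation}

\section{Hardness for prefixes and suffixes}
\begin{proposition}[Two-chain systems]\label{prop:two}
Solvability is NP-hard for test systems in which every lock, leader, and test
is a prefix or a suffix of one linear order.
\end{proposition}
\begin{proof}
Let $a_1,\ldots,a_n$ be positive integers, written in unary, with sum $qB$.
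Deciding whether they can be split into $q$ groups of sum $B$ is NP-hard, as
this problem contains \textsc{3-Partition}~\cite{gj}.

\emph{Construction.}  A \emph{cell} is a block of $2q$ consecutive candidates.
The order begins with a lock $F_1$ of $q$ candidates.  For $j=1,\ldots,n$, it
continues with $a_j$ cells forming \emph{row $j$}, and then one
\emph{separator} cell.  It ends with a lock $F_2$ of $q$ candidates.  Put
\[
 X=nq+Bq(q+1)/2,\qquad s=|C_0|-X.
\]
The cells contain $2q(qB+n)\ge X$ candidates, so $s\ge|F|$.  For
$1\le\ell\le q+1$, the leader $H_\ell$ consists of all but the last $\ell-1$
candidates.  Thus $t_\ell=s+2-\ell$.

Each cell has two tests: the prefix ending at its right boundary and the
suffix starting at its left boundary.  Both carry the weight of the cell,
which is $(2n+1)a_j$ in row $j$ and one for a separator.  Let $\Omega$ be the
sum of the cell weights, and set
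\[
 \Theta_\ell=\Omega+n+1+(2n+1)(q-\ell+1)B\quad(\ell\le q),\qquad
 \Theta_{q+1}=\Omega+1.
\]
If $|T|=t_\ell$, then $y(\omega)=2-\ell$.  By \eqref{eq:height}, the prefix
ending at $x$ is won exactly when $y(x)\ge1$, and the suffix starting at $x$
is won exactly when $y(x)\le1-\ell$.  Consequently:
\begin{itemize}
\item[(i)] the prefix and suffix at the same cut are never both won;
\item[(ii)] if both tests of a cell are won, then $W$ omits at least $\ell$
 candidates of that cell.
\end{itemize}

\emph{A partition gives an undefeated set.}  Let item $j$ belong to group
$o_j\in[q]$.  Form $W$ by omitting $o_j$ candidates from each cell of row $j$
and $q$ from each separator.  Exactly $X$ are omitted, so $W$ is legal.  At
level $q+1$, (ii) bounds the weight won by $\Omega$.

Let $\ell\le q$.  The tests of row $j$ use $a_j+1$ cuts, so by (i) at most
$a_j+1$ of them are won.  If $o_j<\ell$, then by (ii) at most $a_j$ are won.
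Each separator contributes at most two.  The weight won is thus at most
\[
 \Omega+n+(2n+1)\sum_{j:o_j\ge\ell}a_j=\Theta_\ell-1.
\]

\emph{An undefeated set gives a partition.}  Let $W$ be legal and undefeated.
Suppose it omits at least $q+1$ candidates from one cell.  Add $q+1$ of them
and delete both locks.  The resulting set has size $t_{q+1}$.  Its height is
$-q$ at all cell boundaries before the added candidates and $1$ at all cell
boundaries after them.  It wins $H_{q+1}$, one test of every other cell, and
both tests of this cell.  That defeats $W$ at level $q+1$.  So $W$ omits at
most $q$ candidates from each cell, and contains at least $q$.

Let $o_j$ be the largest number omitted from a cell of row $j$, and put
$S_\ell=\{j:o_j\ge\ell\}$.  We claim that
\begin{equation}\label{eq:tail}
 \sum_{j\in S_\ell}a_j\le(q-\ell+1)B\qquad(1\le\ell\le q).
\end{equation}
Suppose this fails at $\ell$, and change $W$ as follows.  Delete $\ell-1$
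members of $F_1$ and the last $\ell-1$ members of $F_2$.  For each
$j\in S_\ell$, add $\ell$ omitted candidates from a single cell of row $j$.
For each $j\in S_\ell$ except the largest, delete $\ell$ members of the
following separator.

The new set has size $t_\ell$.  Every cell boundary has height $1-\ell$ or
$1$, and the last has height $1$, so $H_\ell,\ldots,H_{q+1}$ are won.  Both
tests are won in each cell with additions, and one is won in each unchanged
cell.  The remaining cells are at most $n$ separators.  The weight won is at
least
\[
 \Omega+(2n+1)\bigl((q-\ell+1)B+1\bigr)-n=\Theta_\ell,
\]
a contradiction.

Counting the omitted candidates now gives
\[
 X\le nq+\sum_ja_jo_j=nq+\sum_{\ell=1}^q\sum_{j\in S_\ell}a_j\le X.
\]
Hence \eqref{eq:tail} is an equality for every $\ell$.  The sets
$\{j:o_j=\ell\}$, for $1\le\ell\le q$, each have sum $B$ and form the required
partition.
\end{proof}

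\section{Interdiction on candidate intervals}
Let $\mathcal E$ be a family of nonempty sets whose union is a finite set $V$.
A \emph{solution} is a vector $\xi\in\{0,1\}^V$ with
$\sum_{v\in E}\xi_v=1$ for all $E\in\mathcal E$.  Given also $V_0\subseteq V$
and $0\le r\le|V_0|$, the problem \textsc{Interdiction} asks for a set
$I\subseteq V_0$ with $|I|\le r$ on which no solution vanishes.  Such a set is
a \emph{blocker}.  Any blocker extends to one of size exactly $r$.  The next
lemma is an instance of a known phenomenon~\cite{gw}; we prove the form that
we need.

\begin{lemma}[Source problem]\label{lem:source}
\textsc{Interdiction} is $\Sig$-hard, and is coNP-hard when $r=0$.
\end{lemma}
\begin{proof}
Deciding $\exists x\in\{0,1\}^r\,\forall z\,\neg\varphi(x,z)$ is
$\Sig$-hard~\cite{stockmeyer}, and is coNP-hard for $r=0$.  Put
$V_0=\{x_1,x'_1,\ldots,x_r,x'_r\}$ and consider
\[
 \psi=\bigvee_i(x_i\wedge x'_i)\ \vee\
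 \Bigl(\bigwedge_i(x_i\vee x'_i)\wedge\varphi(x,z)\Bigr).
\]
Let $I\subseteq V_0$ have size at most $r$.  If $I$ misses a pair
$\{x_i,x'_i\}$, then $\psi$ has a satisfying assignment vanishing on $I$.
Otherwise $I$ contains exactly one member of each pair.  Define $x^I$ by
$x^I_i=0$ if and only if $x_i\in I$.  Then $\psi$ has a satisfying assignment
vanishing on $I$ exactly when $\varphi(x^I,\cdot)$ is satisfiable.

Convert $\psi$ to 3-CNF using auxiliary gate variables.  For each variable $v$
add a variable $\bar v$ and the equation $v+\bar v=1$.  Replace each clause
$a\vee b\vee c$ by the usual one-in-three equations
\[
 \bar a+v_1+v_2=1,\qquad b+v_2+v_3=1,\qquad\bar c+v_3+v_4=1
\]
in four fresh variables.  An assignment to the original variables extends to a
solution exactly when it satisfies $\psi$.
\end{proof}

\begin{proposition}[Interval systems]\label{prop:ci}
\textsc{Interdiction} reduces in polynomial time to solvability of test
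systems with $s=|F|+r$ in which every lock, leader, and test is an interval of
one linear order.
\end{proposition}
\begin{proof}
Write $V=[n]$ and order the candidates as
\[
 f_0,\ G,\ X_1,\ f_1,\ X_2,\ f_2,\ \ldots,\ X_n,\ f_n,\ G'.
\]
Each $f_v$ is a single candidate and forms a lock.  The block $X_v$ has one
candidate if $v\in V_0$ and $r+1$ otherwise.  The blocks $G,G'$ have $r+1$
candidates each.  Put $s=n+1+r$.  The only leader is $C_0$, so $t_1=s+1$, and
a set of this size has $y(\omega)=1$.

Let $\alpha$ be the cut after $f_0$ and $c_0$ the cut after $G$.  For
$v\in[n]$, let $x_v$ and $c_v$ be the cuts just before and just after $f_v$.
The \emph{guard} tests are $(\alpha,c_v]$ and $(c_v,\omega]$ for
$0\le v\le n$.  Since $y(\alpha)\in\{-1,0\}$, a set of size $t_1$ wins all
guards exactly when
\begin{equation}\label{eq:guards}
 y(\alpha)=-1,\qquad y(c_0)=\cdots=y(c_n)=0.
\end{equation}
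In that case $\xi_v:=y(x_v)$ equals one if $f_v\notin T$ and zero otherwise.

Put $\rho(\xi)=\sum_{E\in\mathcal E}(\sum_{v\in E}\xi_v-1)^2$, and let
$a_{uv}$ be twice the number of sets containing both $u$ and $v$.  On
$\{0,1\}^n$ the quadratic terms cancel in
\[
 \rho(\xi)+\sum_{u<v}a_{uv}(1-\xi_u)\xi_v=|\mathcal E|+\sum_v\kappa_v\xi_v,
\]
which defines polynomially bounded integers $\kappa_v$.  Add the following
\emph{payoff} tests.  The last column assumes \eqref{eq:guards}.
\[
\begin{array}{lll}
 \text{test}&\text{weight}&\text{won exactly when}\\\hline
 (x_u,x_v],\ u<v&a_{uv}&\xi_u=0,\ \xi_v=1\\
 (x_v,\omega]&\max\{\kappa_v,0\}&\xi_v=0\\
 (c_{v-1},x_v]&\max\{-\kappa_v,0\}&\xi_v=1
\end{array}
\]
Under \eqref{eq:guards}, the payoff weight won is $\Omega-\rho(\xi)$, where
$\Omega=|\mathcal E|+\sum_v\max\{\kappa_v,0\}$.  Give each guard a weight one
larger than the total payoff weight, and let $\Theta_1$ be the total guard
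weight plus $\Omega$.  A set of size $t_1$ then defeats a legal $W$ exactly
when \eqref{eq:guards} holds and $\xi$ is a solution.

If $I$ is a blocker of size $r$, take $W=F\cup\bigcup_{v\in I}X_v$.  A
defeating set would give a solution with $\xi_v=|T\cap X_v|-|W\cap X_v|\le0$
for all $v\in I$.  Thus $W$ is undefeated.

Suppose there is no blocker, and let $W$ be legal.  The set
$I=\{v:X_v\subseteq W\}$ lies in $V_0$ and has size at most $r$, so some
solution $\xi$ vanishes on it.  Delete $f_0$ from $W$, and add one new
candidate from each of $G$ and $G'$.  Whenever $\xi_v=1$, replace $f_v$ by a
member of $X_v\setminus W$.  The resulting set has size $s+1$, satisfies
\eqref{eq:guards}, and has $y(x_v)=\xi_v$.  It defeats $W$.
\end{proof}

\section{Hardness for three chains}
Nested tests can only require one list of labels to dominate another.  To
obtain equations, we label candidates by triples of sum zero.  Domination in
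all three coordinates will then force equality in each.

Fix an instance of \textsc{Interdiction}.  Labels are integer vectors with
basis elements $e_v$ for $v\in V$ and $e_E^+,e_E^-,\delta_E$ for
$E\in\mathcal E$.  We order them lexicographically, so the order is compatible
with addition.  For a sign $\sigma$ and $\iota\in\{0,1\}$, put
\[
 \zeta(E,\sigma,\iota)=e_E^\sigma+\sigma\iota\,\delta_E.
\]
Suppose $v$ lies in $E_1,\ldots,E_d$, where $d\ge1$.  Let
$(E_{vj},\sigma_{vj})$, for $1\le j\le2d$, be the $j$th term of
\[
 (E_1,+),\ldots,(E_d,+),(E_1,-),\ldots,(E_d,-).
\]
Define
\[
 \alpha_{vj}=e_v+\sum_{i<j}\sigma_{vi}\delta_{E_{vi}},\qquad
 \beta_{vj}=-\alpha_{vj}-\zeta(E_{vj},\sigma_{vj},1).
\]
The first formula returns to $e_v$ at $j=2d+1$, so we read $j$ cyclically.
The \emph{triples} are
\[
 \pi^1_{vj}=\bigl(\alpha_{vj},\beta_{vj},\zeta(E_{vj},\sigma_{vj},1)\bigr),
 \qquad
 \pi^0_{vj}=\bigl(\alpha_{v,j+1},\beta_{vj},\zeta(E_{vj},\sigma_{vj},0)\bigr).
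\]
The three labels in each triple sum to zero.

The labels $\alpha_{vj}$ are distinct.  Indeed, each determines $v$, and for
fixed $v$ its $\delta$-part runs through the prefixes and then the nonempty
proper suffixes of $E_1,\ldots,E_d$.  The labels $\beta_{vj}$ are distinct
because each determines $v$, $E_{vj}$, and $\sigma_{vj}$.  It follows that the
triples are distinct as well.

Let $\Lambda_1$ consist of all $\alpha_{vj}$ and $\Lambda_2$ of all
$\beta_{vj}$.  For each $E$ and $\sigma$, let the multiset $\Lambda_3$ contain
$\zeta(E,\sigma,1)$ once and $\zeta(E,\sigma,0)$ exactly $|E|-1$ times.  All
three have size $n=2\sum_E|E|$.  Their combined sum is zero, since it differs
from the sum of the labels of all $\pi^0_{vj}$ by
$\sum_{E,\sigma}\sigma\delta_E=0$.

A \emph{cover} assigns an integer $\eta(\pi)$ to each triple so that, for
every $h\in\{1,2,3\}$ and every label $\lambda$, the values on triples with
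$h$th label $\lambda$ sum to the multiplicity of $\lambda$ in $\Lambda_h$.

\begin{lemma}[Covers are solutions]\label{lem:cover}
Every solution $\xi$ gives a cover by $\eta(\pi^1_{vj})=\xi_v$ and
$\eta(\pi^0_{vj})=1-\xi_v$.  Every cover that is nonnegative outside
$\{\pi^1_{v1}:v\in V\}$ arises in this way.
\end{lemma}
\begin{proof}
The conditions in the first two coordinates are
\[
 \eta(\pi^1_{v,j+1})+\eta(\pi^0_{vj})=1,\qquad
 \eta(\pi^1_{vj})+\eta(\pi^0_{vj})=1.
\]
They hold exactly when $\eta$ has the stated form for some integer vector
$\xi$.  The conditions in the third coordinate then say that
$\sum_{v\in E}\xi_v=1$ for all $E$.  Nonnegativity at $\pi^1_{v2}$ and
$\pi^0_{v2}$ gives $\xi_v\in\{0,1\}$.
\end{proof}

\begin{proposition}[Three-chain systems]\label{prop:three}
\textsc{Interdiction} reduces in polynomial time to solvability of test
systems with $s=|F|+r$ whose locks, leaders, and tests are covered by three
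chains.
\end{proposition}
\begin{proof}
\emph{Construction.}  The set $C_0$ is the disjoint union of:
\begin{itemize}
\item a set $M$ with one copy of $\pi^1_{v1}$ for each $v\in V_0$, and $r+1$
 copies of every other triple;
\item sets $D_1,D_2,D_3$, where $D_h$ has one candidate for each member of
 $\Lambda_h$, counted with multiplicity;
\item sets $G_1,G_2$ of size $2n+r+1$ each, and a set $J$ of size $3n+1$.
\end{itemize}
Let $\lambda_h(c)$ be the $h$th label of $c\in M$, or the label of $c\in D_h$.
Define locks $F_h$ and tests $B_h$ by
\[
\begin{array}{lll}
 F_1=D_2\cup D_3,&F_2=D_1,&F_3=J,\\
 B_1=F_1\cup G_1,&B_2=F_2\cup G_2,&B_3=F_3\cup G_1\cup G_2.
\end{array}
\]
For each value $\lambda$ of $\lambda_h$, add the test
\[
 B_h(\lambda)=B_h\cup\{c\in D_h\cup M:\lambda_h(c)\le\lambda\}.
\]
The largest is $\widehat B_h=B_h\cup D_h\cup M$.  The only leader is
$\widehat B_3=C_0\setminus(D_1\cup D_2)$.  For each $h$, the sets $F_h$,
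$B_h$, and $B_h(\lambda)$ form a chain.  Put $s=|F|+r=6n+1+r$, so that
$t_1=4n+r+2$.  Every test has weight one, and $\Theta_1$ is the number of
tests.  To defeat $W$ is therefore to win all tests with $t_1$ candidates.

\emph{A blocker gives an undefeated set.}  Let $I$ be a blocker of size $r$.
Let $U$ consist of the unique copies of $\pi^1_{v1}$ for $v\in I$, and put
$W=F\cup U$.  Suppose $T$ defeats $W$.  Winning the leader takes all $t_1$
candidates, so $T$ avoids $D_1\cup D_2$.  Let $a_1,a_2,a$ count the members of
$T$ in the disjoint sets $B_1,B_2,M$.  The tests
$B_1,\widehat B_2,B_2,\widehat B_1$ give
\[
\begin{array}{ll}
 a_1\ge2n+1,&a_2+a\ge2n+r+1,\\
 a_2\ge n+1,&a_1+a\ge3n+r+1.
\end{array}
\]
In each row the right sides add up to $t_1$.  All four inequalities are thus
tight, $a=n+r$, and $T$ avoids $J$.  Winning $B_3$ requires $3n+2=a_1+a_2$
members of $G_1\cup G_2$, so $T$ avoids $D_3$ as well.  We conclude that
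\[
 T\cap D_h=\varnothing,\qquad|T\cap B_h|=|W\cap B_h|+1\qquad(h=1,2,3).
\]

Winning $B_h(\lambda)$ now means that
\[
 |\{c\in T\cap M:\lambda_h(c)\le\lambda\}|
 \ge|\{c\in D_h\cup U:\lambda_h(c)\le\lambda\}|.
\]
Both $T\cap M$ and $D_h\cup U$ have $n+r$ members.  Hence, for every $i$ and
$h$, the $i$th smallest value of $\lambda_h$ on $T\cap M$ is at most the $i$th
smallest on $D_h\cup U$.  Summed over $i$ and $h$, both sides are zero.  Every
comparison is therefore an equality.

Let $\eta(\pi)$ be the number of copies of $\pi$ in $T$ minus the number in
$U$.  We have shown that $\eta$ is a cover.  It can be negative only at
$\pi^1_{v1}$ with $v\in I$.  At those triples it is at most zero, because
their only copies lie in $U$.  Lemma~\ref{lem:cover} yields a solution
vanishing on $I$, a contradiction.

\emph{Without a blocker, every legal set is defeated.}  Let $W$ be legal and
put $U=W\setminus F$, so $|U|=r$.  Let $I$ consist of those $v\in V_0$ whose
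copy of $\pi^1_{v1}$ lies in $U$.  Choose a solution vanishing on $I$.  Its
cover uses $n$ triples once each, and each has a copy outside $U$.  Let $T$
consist of $U$, one such copy of each of these triples, $2n+1$ members of
$G_1\setminus U$, and $n+1$ members of $G_2\setminus U$.  Then $|T|=t_1$ and
$|T\cap B_h|=|W\cap B_h|+1$ for each $h$.  In coordinate $h$, the $n$ added
copies carry exactly the labels of $D_h$.  Thus $T$ wins every test by one.
\end{proof}

\section{The trichotomy and the optimal approximation exponent}
\begin{theorem}[Complexity classification]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] On profiles of width at most one, \textsc{Stability} and
 \textsc{Margin} are in P.
\item[(b)] On profiles of width at most two, \textsc{Stability} is in P and
 \textsc{Margin} is NP-complete.  Hardness holds even if the profile is also
 candidate-interval and voter-interval.
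\item[(c)] For every $w\ge3$, on profiles of width at most $w$,
 \textsc{Stability} is coNP-complete and \textsc{Margin} is $\Sig$-complete.
\item[(d)] On candidate-interval profiles, \textsc{Stability} is coNP-complete
 and \textsc{Margin} is $\Sig$-complete.
\end{enumerate}
All lower bounds hold for explicitly listed, equally weighted voters.  For
every fixed $0<\eps<1/2$, the lower bounds for \textsc{Margin} already apply
to distinguishing
\[
 \boxed{\Gamma(P)\le-k^{-1-\eps}\qquad\text{from}\qquad
 \Gamma(P)\ge-k^{-2+\eps}.}
\]
\end{theorem}
\begin{proof}
Fang's algorithm~\cite{fang} solves \textsc{Margin} in (a); it also follows
from Theorem~\ref{thm:fork} below.  Theorem~\ref{thm:eval} solves
\textsc{Stability} in (a) and (b), and makes a committee an NP certificate for
\textsc{Margin} in (b).  The other upper bounds hold for all profiles.

For hardness, apply Theorem~\ref{thm:gap} to Propositions~\ref{prop:two},
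\ref{prop:three}, and~\ref{prop:ci}, using Lemma~\ref{lem:source} for the last
two.  Each new singleton is a separate component of width one, and appending
the new candidates preserves intervals.  In (b), list the prefix voters by
increasing ballot size, then the suffix voters by decreasing ballot size, and
then the singleton voters grouped by candidate.  Every $N_c$ is an interval of
this list.

When $r=0$, Propositions~\ref{prop:ci} and~\ref{prop:three} give $s=|F|$.  The
last assertion of Theorem~\ref{thm:gap} then proves coNP-hardness of
\textsc{Stability}.
\end{proof}

Say that a committee $W$ has \emph{factor} $f$ if $-g_p(W)\ge-\Gamma(P)/f$.

\begin{corollary}[Optimal exponent]\label{cor:approx}
For listed, equally weighted voters, a committee of factor $k+1$ can be found
in polynomial time.  For any fixed $0<\eps<1$, no polynomial-time algorithm
achieves factor $k^{1-\eps}$ on all such profiles of width at most two, unless
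$\mathrm P=\mathrm{NP}$.  For width at most three, and for candidate
intervals, even an NP oracle does not suffice, unless
$\Sig=\mathrm P^{\mathrm{NP}}$.
\end{corollary}
\begin{proof}
The factor $k+1$ follows from~\cite{bgp} by \eqref{eq:range}.  For the lower
bounds, use the gap in Theorem~\ref{thm:main} with $\eps/3$.  On a
yes-instance, a committee of factor $k^{1-\eps}$ has margin at least
$k^{-2+2\eps/3}$.  On a no-instance, every margin is at most $k^{-2+\eps/3}$.
Evaluating the returned committee separates the cases.  This can be done by
Theorem~\ref{thm:eval} for width two, and by binary search with an NP oracle
in general.
\end{proof}

Theorem~\ref{thm:main} also limits possible proofs of stability.  Unless
$\mathrm{NP}=\mathrm{coNP}$, no notion of certificate with polynomial length
and polynomial-time verification, such as a price system, characterizes the
core on candidate-interval profiles or on profiles of width three.

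\section{Exact algorithm for rooted forks}
Overlapping ballots remain tractable when the candidates are sufficiently
ordered.  The \emph{candidate width} of a profile is the least number of
inclusion chains covering the sets $N_c$.  To \emph{peel} a profile, start
with the whole profile as one piece and apply the following steps for as long
as possible.  Split a disconnected piece into its components, discarding types
with empty ballots.  From a piece with at least two candidates, delete a
candidate approved by all types of that piece.

\begin{theorem}[Exact algorithm after peeling]\label{thm:fork}
If peeling leaves pieces of candidate width at most $d$, then $\Gamma(P)$ and
an optimal committee are computable in time $(m+1)^{2d}$ times a polynomial in
the input length.  In particular, the time is polynomial in each of the
following cases:
\begin{enumerate}
\item[(a)] the candidates form a rooted forest, and every nonempty ballot is a
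 path starting at a root;
\item[(b)] each component has at most a fixed number of distinct ballots.
\end{enumerate}
\end{theorem}
\begin{proof}
Keep the original budgets $b_i=kp_i$ in all pieces.  For a piece with
candidates $C'$ and types $N'$, define
\[
 \psi(W)=\max_{\varnothing\ne T\subseteq C'}\bigl(b(R_W(T))-|T|\bigr),\qquad
 \Phi(s)=\min_{W\subseteq C',\,|W|=s}\psi(W),
\]
where supporters are taken from $N'$.  In the full profile, a set with $|T|>k$
scores at most $-1$ and a singleton scores at least $-1$.  Hence
$\Phi(k)=k\Gamma(P)$.  We compute each table $\Phi$, with minimizers, by
undoing the peeling.

In a final piece, partition the candidates into at most $d$ lists along which
$N_c$ weakly decreases.  Replacing the members of a set in each list by an
initial segment of the same length lowers no utility.  Both $W$ and $T$ may
therefore be restricted to the at most $(m+1)^d$ unions of initial segments.
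Enumerate all pairs.

For a disjoint union of two pieces,
$\psi=\max\{\psi_1,\psi_2,\psi_1+\psi_2\}$.  This expression is nondecreasing
in both arguments, so
\[
 \Phi(s)=\min_{s_1+s_2=s}
 \max\{\Phi_1(s_1),\Phi_2(s_2),\Phi_1(s_1)+\Phi_2(s_2)\}.
\]

Suppose $c$ is approved by all of $N'$, and let $\Phi'$ be the table after
deleting it.  Exchanging any candidate for $c$ lowers no utility, so nonempty
sets $W$ and $T$ may be assumed to contain $c$.  The deviation $\{c\}$ scores
$b(N')-1$ against the empty set and $-1$ against a set containing $c$.  Thus
\[
 \Phi(0)=b(N')-1,\qquad\Phi(s)=\max\{-1,\Phi'(s-1)-1\}\quad(s\ge1).
\]
There are $O(m)$ such steps, and each table entry is a sum of budgets minus an
integer of size at most $m$.  This proves the time bound.

In (a), all types of a connected piece approve its root, and deleting the root
leaves a forest profile.  Peeling ends at single candidates, so $d=1$.  In
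(b), a piece with at most $n$ distinct ballots has at most $2^n$ distinct sets
$N_c$.
\end{proof}

Case (a) contains every fork $A_0\subsetneq A_1,A_2$.  Take $A_1\cap A_2$ as
the trunk, with $A_0$ first, and take the two differences as branches.

\section{Interval domains and related work}
Aziz et al.\ introduced the core for approval committees~\cite{aziz}.  Berker
et al.\ defined the sizewise least core and studied its worst value over all
profiles~\cite{berker}.  Their equal-singleton example and the Droop-core
theorem of~\cite{bgp} together show that this value is $-1/(k(k+1))$.  The
closest work on the optimum of a given profile is Fang's~\cite{fang}.  It
solves width one, and the fork whose two branches have one candidate each.
The disjoint-union step in Theorem~\ref{thm:fork} is Fang's component
factorization in different units, and the use of initial segments extends the
prefix dominance of that paper.  The padding in Theorem~\ref{thm:gap} is
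modeled on the extremal profiles of~\cite{berker,fang}.

For unrestricted profiles, Brill et al.\ proved that \textsc{Stability} is
coNP-complete~\cite{brill}.  Munagala, Shen, and Wang extended hardness to
bounded-degree profiles and studied approximate audits of a given
committee~\cite{msw}.  Neoh and Teh proved that finding a Droop core+
committee is PLS-complete, and that deciding whether a candidate belongs to a
Droop-core committee is NP-hard~\cite{nt}.  Ai and Tao proved
$\Sig$-completeness for the existence of a committee with average justified
representation~\cite{at}.  None of these statements concerns the best
attainable margin.  On candidate-interval profiles, both a core
committee~\cite{ps} and an optimal committee for Proportional Approval
Voting~\cite{peters} can be found in polynomial time.  We know of no earlier
hardness result for core verification on that domain.

Several ingredients are classical.  Lemma~\ref{lem:pair} specializes the
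theorem of~\cite{ff}.  Gr\"une and Wulf prove $\Sig$-completeness of
minimum-cardinality interdiction for many problems~\cite{gw}, and no novelty
is claimed for Lemma~\ref{lem:source}.  The payoff tests in
Proposition~\ref{prop:ci} express a directed cut in an acyclic digraph, an
objective shown to be hard by Lampis, Kaouri, and Mitsou~\cite{lkm}.  The
cycles of triples adapt the truth-setting gadget for three-dimensional
matching, and the constant-sum labels follow the idea of its numerical
version~\cite{gj}.

\section{Limitations and the voter-interval case}
The singleton components are used to normalize the budgets and to widen the
gap.  We do not classify \textsc{Margin} when two or three chains must cover
the entire profile.  The interval construction has unbounded width, and the
three-chain construction is not claimed to be candidate-interval, so parts (c)
and (d) of Theorem~\ref{thm:main} are separate statements.
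Corollary~\ref{cor:approx} determines the exponent of the best factor, but
does not exclude a factor such as $k/\log k$.  The exponent in
Theorem~\ref{thm:fork}(b) grows with the number of ballots.

On voter-interval profiles, \textsc{Margin} is NP-hard with the full gap.  We
leave open whether it is $\Sig$-complete there, and whether \textsc{Stability}
is polynomial there.

\section{Conclusion}
With one, two, and three chains per component, the sizewise least-core problem
is in P, NP-complete, and $\Sig$-complete, respectively.  Candidate-interval
profiles are as hard as arbitrary ones, while rooted forks and a fixed number
of voter types admit exact polynomial-time algorithms.  A stable committee can
always be found efficiently.  Unless $\mathrm P=\mathrm{NP}$, however, no
efficient rule always comes within a factor $k^{1-\eps}$ of the best margin,
for any fixed $\eps>0$.

\appendix
\section{Proof dependencies}
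Theorem~\ref{thm:eval} rests on Lemma~\ref{lem:pair}, and
Theorem~\ref{thm:gap} on Lemma~\ref{lem:budget}.  The three propositions are
independent of one another; only Proposition~\ref{prop:three} needs
Lemma~\ref{lem:cover}.  Theorem~\ref{thm:main} combines them with
Theorems~\ref{thm:eval} and~\ref{thm:gap}, Lemma~\ref{lem:source}, and the
width-one algorithm.  Theorem~\ref{thm:fork} uses none of these results.  The
theorem of~\cite{bgp} enters only in \eqref{eq:range} and the factor $k+1$.
No proof relies on a machine computation.

\end{document}
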